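\documentclass[12pt]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\providecommand{\keywords}[1]{\par\addvspace\baselineskip\noindent{\bf Keywords:} #1}

\begin{document}
\def\R{{\mathbb R}}
\def\N{{\mathbb N}}
\def\Z{{\mathbb Z}}
\def\NT{{\rm NT}}
\def\vol{\mathop{\rm vol}}
\def\n{{\bf n}}
\def\x{{\bf x}}

\title{Volumes of Non-Termination Sets of Simple Linear Loops: Exact Comparison Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The non-termination set of a simple linear loop is convex, and its volume in the unit cube is the probability that the loop runs forever on a uniformly random input. For loops with rational coefficients, this probability can be computed to any precision. We prove that it cannot be compared exactly with any fixed rational number strictly between $0$ and $1$. In particular, it is undecidable whether a loop terminates on at least half of the cube. The probability can be a Liouville number, and deciding whether it is transcendental is $\Pi^0_2$-complete. The negative results hold for homogeneous loops with integer coefficients, one guard inequality, and a large but fixed number of variables.

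\keywords{Simple linear loop, non-termination set, volume, undecidability, Liouville number}
\end{abstract}

\section{Introduction}

Since termination is undecidable for general programs, much work in program verification looks for classes of loops that can be analysed completely. One approach is to synthesize ranking functions, as in Podelski and Rybalchenko \cite{PR}. Ben-Amram et al.\ \cite{survey} give a recent survey.

For loops with linear guards and linear assignments, the eigenvalues of the update give complete answers. Termination on all inputs was shown to be decidable over the reals by Tiwari \cite{Tiw}, over the rationals by Braverman \cite{Bra}, and over the integers by Hosseini et al.\ \cite{HOW}. Undecidability is known for richer models or richer properties. Xia and Zhang \cite{XZ} proved it for integer loops with polynomial guards. Karimov et al.\ \cite{KKOW} proved it for repeated visits to a target from a semi-algebraic set of inputs.

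When a loop does not always terminate, one wants to know the set \NT\ of inputs on which it runs forever. Dai and Xia \cite{DX} asked whether and how this set can be computed. They computed it for homogeneous loops in two variables, and found a loop in three variables whose \NT\ is not semi-algebraic. Rebiha et al.\ \cite{RMM} studied the inputs that are asymptotically non-terminating. Testing a single input is a form of the Positivity Problem for linear recurrences. That problem is decidable up to order five \cite{OW1}, and recent preprints such as \cite{HJ} settle it for distinct characteristic roots, but it is open in general. Akshay et al.\ \cite{ABGV} showed that one can decide whether some neighbourhood of a given input consists of positive sequences.

In this paper, we study the size of \NT. Let $\mu$ be the volume of the part of \NT\ that lies in the unit cube. For a homogeneous loop, $\mu$ is also the asymptotic proportion of non-negative integer inputs on which the loop does not terminate. In two variables the algorithm of \cite{DX} gives $\mu$ exactly, as an algebraic number. The lack of a Tarski formula in more variables does not by itself exclude an exact computation. Indeed, Kelmendi \cite{Kel} considered a related quantity, the proportion of \emph{times} at which a linear recurrence is positive. He approximated it, and decided whether it is rational when at most one pair of dominant roots is complex. Termination probabilities are known to be hard for Turing-complete probabilistic programs \cite{KK}, but a simple linear loop has no branching in its body.

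Our main result is that $\mu$ cannot be determined exactly, already for the loops ${\rm while}\ (B\x>0)\ \{\x:=A\x\}$ with one inequality that are studied in \cite{DX}. Fix a rational $p$ with $0<p<1$. From a recursively enumerable set $S$ we construct such a loop, in a fixed number of variables, whose $\mu$ is $p$ if $S$ is empty, another rational number if $S$ is finite and non-empty, and a Liouville number if $S$ is infinite. On the other hand, known techniques approximate $\mu$ to any precision. It follows that ``$\mu\ge p$'' is $\Pi^0_1$-complete and that ``$\mu$ is transcendental'' is $\Pi^0_2$-complete. The latter problem is thus exactly as hard as the uniform halting problem for arbitrary programs.

Section \ref{sec:pre} fixes notation and states the results that we quote. Section \ref{sec:app} gives the approximation algorithm. Section \ref{sec:exact} proves the main result, and Section \ref{sec:con} concludes.

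\section{Preliminaries}\label{sec:pre}

Inputs are real vectors, coefficients are rational, and $\N=\{0,1,2,\dots\}$. As in \cite{DX}, a \emph{simple linear loop} and a \emph{homogeneous} one have the forms
\[{\tt P1}:\ {\rm while}\ (B\x>{\bf b})\ \{\x:=A\x+{\bf c}\},\qquad
{\tt P2}:\ {\rm while}\ (B\x>0)\ \{\x:=A\x\}.\]
Each row of $B$ gives one inequality of the guard.

\begin{definition}
For a loop $P$ in $d$ variables, $\NT(P)$ is the set of inputs on which $P$ runs forever, and
\[\mu(P)=\vol\bigl(\NT(P)\cap[0,1]^d\bigr).\]
\end{definition}

The set \NT\ is an intersection of half-spaces. So it is convex and its boundary has volume zero. For {\tt P2} it is a cone, and therefore
\[\mu({\tt P2})=\lim_{N\to\infty}N^{-d}\,\#\bigl(\NT({\tt P2})\cap\{0,\dots,N\}^d\bigr).\]
Multiplying $A$ and $B$ by positive integers does not change $\NT({\tt P2})$, so the coefficients of {\tt P2} can always be made integral.

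We quote two results. The first rests on theorems of Kronecker and Masser.

\begin{proposition}\label{prop:torus}{\rm\cite{OW2}}
Let $\gamma$ be a tuple of algebraic numbers of modulus $1$. The closure $\mathbb T$ of $\{\gamma^n\mid n\in\N\}$ is a semi-algebraic set that can be computed from $\gamma$. Every tail of the sequence $\gamma^n$ is dense in $\mathbb T$.
\end{proposition}

The second is Matiyasevich's theorem on single-fold representations, applied to the standard numbering $S_0,S_1,\dots$ of the recursively enumerable (r.e.) subsets of $\N$.

\begin{proposition}\label{prop:mat}{\rm\cite{Mat,JM}}
There are $k\ge1$ and an integer polynomial $G_e(\n)$ in $e,n_1,\dots,n_k,2^{n_1},\dots,2^{n_k}$ with the following property. The number of $\n\in\N^k$ with $G_e(\n)=0$ and $n_1=t$ is one if $t\in S_e$, and zero otherwise.
\end{proposition}

We write $|\n|=n_1+\dots+n_k$. We also use Kleene's recursion theorem, and the facts that emptiness of $S_e$ is $\Pi^0_1$-complete and infiniteness of $S_e$ is $\Pi^0_2$-complete \cite{Rog}.

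A real number $\omega$ is a \emph{Liouville number} if for every $m$ there are integers $a$ and $b\ge2$ with $0<|\omega-a/b|<b^{-m}$. Such a number is transcendental, and $p+c\,\omega$ is again a Liouville number for all rationals $p$ and $c\neq0$.

\section{Approximate values}\label{sec:app}

The following algorithm encloses $\NT\cap[0,1]^d$ between two polytopes. It calls the test of Lemma \ref{lem:test}, which is the usual argument on dominant roots from \cite{OW2,ABGV}. We include the proof for completeness.

\begin{algorithm}
\caption{\tt Volume}
\DontPrintSemicolon
\KwIn{A loop $P$ of the form {\tt P1} and a rational $\eta>0$.}
\KwOut{A rational number within $\eta$ of $\mu(P)$.}
Enumerate the rational points of $[0,1]^d$ as $\x_1,\x_2,\dots$\;
\For{$N=1,2,\dots$}{
$V^+:=$ the volume of the set of inputs in $[0,1]^d$ that pass the guard $N$ times\;
$V^-:=$ the volume of the convex hull of those $\x_1,\dots,\x_N$ that the test accepts\;
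\If{$V^+-V^-<\eta$}{return $V^+$}
}
\end{algorithm}

\begin{lemma}\label{lem:test}
There is an effective test on rational points that accepts all those in the interior of \NT\ and none outside \NT.
\end{lemma}

\begin{proof}
It suffices to treat one inequality. After $n$ steps it reads $\ell_n(\x,1)>0$, where $\ell_n$ is the $n$-th image of a linear form $\ell_0$ on $\R^{d+1}$ under a fixed linear map. For $n>d$ we have $\ell_n=\sum n^s\lambda^n v_{\lambda,s}$, where $\lambda$ runs over the non-zero eigenvalues. If all the forms $v_{\lambda,s}$ vanish, then \NT\ is empty and we reject.

Otherwise let $(\rho,a)$ be the lexicographically largest pair $(|\lambda|,s)$ with $v_{\lambda,s}\neq0$. Let $\rho\gamma_1,\rho\gamma_2,\dots$ be the eigenvalues that attain it, and $v_1,v_2,\dots$ the corresponding forms. Then
\[\ell_n=n^a\rho^n\bigl(f(\gamma^n)+O(1/n)\bigr),\qquad f(g)=\textstyle\sum_j g_jv_j,\]
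with a computable implied constant. The $v_j$ are eigenvectors for distinct eigenvalues, so $f(g)$ is a non-zero real form for every $g\in\mathbb T$. If $\x$ is interior to \NT, each $f(g)$ is non-negative near $(\x,1)$ and hence positive at $(\x,1)$.

We decide by Tarski's procedure whether $f(g)(\x,1)>0$ for all $g\in\mathbb T$, and reject if not. If so, we compute the minimum over $\mathbb T$, and from it an $n_0$ such that $\ell_n(\x,1)>0$ for $n\ge n_0$. We accept if the first $n_0$ inequalities also hold. \qed
\end{proof}

\begin{theorem}\label{th:app}
The algorithm {\tt Volume} terminates and is correct.
\end{theorem}

\begin{proof}
By convexity, $V^-\le\mu\le V^+$. The values $V^+$ decrease to $\mu$. Every interior point of $\NT\cap[0,1]^d$ is in the convex hull of finitely many rational interior points, so the values $V^-$ increase to $\mu$. \qed
\end{proof}

\begin{example}
Consider the loop
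\[{\rm while}\ (x_1>0)\ \{x_1:=x_1-x_2;\ x_2:=x_2-x_3\}.\]
After $n$ steps the guard is $x_1-nx_2+\binom n2x_3>0$. A point of the open cube is in \NT\ exactly when $x_2<x_1$ and $x_3>x_1\psi(x_2/x_1)$, where $\psi(s)=\max_{n\ge2}(ns-1)/\binom n2$. The graph of $\psi$ is the polygonal line with vertices $\bigl(\frac2{m+1},\frac2{m(m+1)}\bigr)$ for $m\ge1$. Hence
\[\mu=\frac12-\frac13\int_0^1\psi=\frac12-\frac13\sum_{m\ge1}\frac4{m(m+1)(m+2)^2}=\frac32-\frac{\pi^2}9 .\]
\end{example}

\section{Exact values}\label{sec:exact}

We consider two kinds of loops.
\begin{itemize}
\item[(a)] Loops {\tt P2} with integer coefficients and one guard inequality.
\item[(b)] Loops {\tt P1} whose guard includes $0<x_i<1$ for all $i$, where ${\bf c}=0$ and $A$ has non-negative entries and non-negative rational eigenvalues.
\end{itemize}
For kind (b), $\mu$ is the volume of the whole of \NT.

\begin{theorem}\label{th:main}
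There are a constant $d$ and an algorithm with the following property. Given a rational $p\in(0,1)$ and an index of an r.e.\ set $S$, it constructs a loop $P$ of either prescribed kind, in at most $d$ variables, such that
\begin{enumerate}
\item $\mu(P)=p$ if $S$ is empty;
\item $\mu(P)$ is a rational number other than $p$ if $S$ is finite and non-empty;
\item $\mu(P)$ is a Liouville number if $S$ is infinite.
\end{enumerate}
The sign of $\mu(P)-p$ in the last two cases can be prescribed.
\end{theorem}

\begin{corollary}
Fix a rational $p\in(0,1)$. Each of the problems ``$\mu(P)=p$'', ``$\mu(P)\ge p$'' and ``$\mu(P)\le p$'' is $\Pi^0_1$-complete. The problems ``$\mu(P)$ is irrational'' and ``$\mu(P)$ is transcendental'' are $\Pi^0_2$-complete. This holds for the class of all simple linear loops, and also for loops of either kind in at most $d$ variables.
\end{corollary}

\begin{proof}
Theorem \ref{th:main} gives hardness. By Theorem \ref{th:app}, a strict inequality between $\mu(P)$ and a real algebraic number is semi-decidable. This gives the upper bounds. \qed
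\end{proof}

\begin{remark}
In each loop that we construct, some power of $A$ has non-negative rational eigenvalues. Termination on a given rational input is then decided by looking at dominant terms. So the theorem does not depend on any difficulty of the Positivity Problem. It also holds with non-strict guards, since these change our sets only within countably many hyperplanes.
\end{remark}

\begin{remark}
One may count integer inputs of both signs. Homogenize a loop of kind (b) in $m$ variables with a new variable $x_0$, so that its guard includes $0<x_i<x_0$. The non-terminating inputs in $\{-N,\dots,N\}^{m+1}$ have limiting proportion $\mu/((m+1)2^{m+1})$. Comparing this proportion with a rational number is therefore undecidable too.
\end{remark}

The theorem will follow from a formula that expresses $\mu$ as a sum over the solutions of an exponential Diophantine equation.

\begin{proposition}\label{prop:main}
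Let $F:\N^k\to\Z$ be an integer polynomial of degree at most $D$ in $n_1,\dots,n_k,2^{n_1},\dots,2^{n_k}$, and suppose $F\ge-1$. Given $F$ and a rational $p\in(0,1)$, one can compute a rational $c\neq0$ of prescribed sign and a loop $P$ of either kind such that
\begin{equation}\label{eq:main}
\mu(P)=p+c\sum_{F(\n)=-1}I_\n .
\end{equation}
Here the $I_\n$ are rational numbers with $0<I_\n\le2^{-|\n|}$ and with denominators at most $C_0^{|\n|+1}$, where $C_0$ does not depend on $\n$. The number of variables of $P$ is bounded in terms of $k$ and $D$.
\end{proposition}

The idea is as follows. We build a convex body $\Omega$ and a piecewise linear concave function $\Theta$ on it. The function takes negative values exactly when $F$ does, and yet every integral $\int_\Omega\Theta^N$ is a rational number that we can compute. Over each point of $\Omega$ we place an $N$-dimensional box. One linear inequality cuts from this box a corner of volume proportional to $\max(\Theta,0)^N$. The total volume has the predicted rational value exactly when $\Theta$ is never negative.

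The value $F(\n)$ is formed one variable at a time, as in the encoding of polynomials by products of matrix powers in Bell et al.\ \cite{BHHKP}. In our construction each $n_i$ is the number of the step at which an inequality of the guard is tightest.

\medskip
\noindent{\bf Basic sequences.}
Put $q=1/(16\cdot2^D(D+1))$. Let $h_1,\dots,h_L$ be the sequences $q^n2^{sn}\binom{n+t}t$ with $0\le s,t\le D$. Then
\begin{equation}\label{eq:h}
h_l(0)=1,\qquad 0<h_l(n+1)\le h_l(n)/16 .
\end{equation}
Since $\binom{n+1+t}t=\sum_{t'\le t}\binom{n+t'}{t'}$, we have $h_l(n+1)=\sum_{l'}H_{ll'}h_{l'}(n)$ for a non-negative triangular rational matrix $H$. Its diagonal entries are at least $q$ and its row sums are at most $1/16$. The function $q^{|\n|}F(\n)$ is a rational linear combination of the products $h_{l_1}(n_1)\cdots h_{l_k}(n_k)$.

\medskip
\noindent{\bf Layers.}
The variables range over $[0,1]$ and are arranged in layers $0,\dots,k$. Layer $0$ has one variable $y$, which is its \emph{output}. We now define layer $i\ge1$, omitting $i$ from the notation.

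List as $(u_1,l_1),\dots,(u_K,l_K)$ all pairs consisting of an output of layer $i-1$ and a number in $\{1,\dots,L\}$. Put $J=2K+4$. The layer has variables
\[a_j,\quad z_j,\quad w_j,\quad e_{jl}\qquad(1\le j\le J,\ 1\le l\le L).\]
The $w_j$ with $j$ odd are its \emph{outputs}, and those with $j$ even are its \emph{probes}. For every $l$, let $\xi_{3,l}$ be the sum of all outputs of layer $i-1$. Let $\xi_{2s+3,\,l_s}=u_s$ for $1\le s\le K$, and let all other $\xi_{jl}$ be $0$. Define the linear forms
\begin{align*}
X_{jl}&=\xi_{jl}+e_{jl}, & Y_{jl}&=X_{1l}+\dots+X_{jl},\\
Z&=\textstyle\sum_jz_j+\sum_{j,l}X_{jl}, & Z_j&=Z+z_1+\dots+z_j,\\
\alpha&=\textstyle\sum_ja_j, & \alpha_j&=\alpha+a_{j+1}+\dots+a_J .
\end{align*}
Take an integer $M$ greater than the maximum of $6Z$ on the unit cube, and put
\begin{gather*}
c_j(n)=16^{-n}Z_j+\sum_lh_l(n)Y_{jl},\\
g_j(n)=2^{-n}M\alpha_j-c_j(n),\qquad \psi_j=\sup_{n\in\N}g_j(n).
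\end{gather*}
The function $\psi_j$ depends only on the variables $a,z,e$ of its layer and on the outputs of the previous layer. The coefficients of $g_j(n)$ tend to $0$. Hence $\psi_j$ is Lipschitz continuous, and $0\le\psi_j\le2MJ$ on the cube.

Let $\Omega$ be the subset of the open unit cube, in all variables except the probes, defined by
\[w_j>\varepsilon\psi_j\qquad\mbox{for every output $w_j$ of the layers }1,\dots,k.\]
Using the bound on $\psi_j$, we choose the rational $\varepsilon>0$ so small that $\varepsilon\psi_j\le1/2$ for all $j$ and $\vol\Omega>p$.

\medskip
The first lemma describes the pieces on which the $\psi_j$ of a layer are linear. Put
\[\kappa_j(n)=\frac{2^{n+1}}M\bigl(c_j(n)-c_j(n+1)\bigr),\qquad
\Delta_{j,n}=\{a\in\R_{>0}^J\mid\alpha_j<\kappa_j(n)\}.\]
The form $\kappa_j(n)$ does not involve $a$, so $\Delta_{j,n}$ is a simplex with a vertex at the origin.

\begin{lemma}\label{lem:chain}
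Fix the variables other than $a_1,\dots,a_J$ in $[0,1]$, with $Z>0$. Then
\begin{equation}\label{eq:kappa}
0<\kappa_1(n)\le\dots\le\kappa_J(n)<1,\qquad 2\kappa_J(n+1)<\kappa_1(n).
\end{equation}
If $\alpha>0$, then $\psi_j=g_j(n)$ for the least $n$ with $\alpha_j\ge\kappa_j(n)$. Moreover,
\begin{equation}\label{eq:chain}
(0,1)^J\supseteq\Delta_{J,0}\supseteq\dots\supseteq\Delta_{1,0}\supseteq\Delta_{J,1}\supseteq\dots\supseteq\Delta_{1,1}\supseteq\Delta_{J,2}\supseteq\cdots,
\end{equation}
and this chain has empty intersection.
\end{lemma}

\begin{proof}
The difference $c_j(n)-c_{j-1}(n)=16^{-n}z_j+\sum_lh_l(n)X_{jl}$ is non-increasing in $n$. So $\kappa_{j-1}(n)\le\kappa_j(n)$. From $Z\le Z_j\le2Z$, $\sum_lY_{jl}\le Z$ and (\ref{eq:h}) we get
\[\frac{15}8\cdot\frac Z{8^nM}\le\kappa_j(n)\le6\cdot\frac Z{8^nM}.\]
This proves (\ref{eq:kappa}), and shows that $\kappa_j(n)$ decreases to $0$. The statement on $\psi_j$ follows because $g_j(n+1)>g_j(n)$ is equivalent to $\alpha_j<\kappa_j(n)$. The statement on the chain follows from (\ref{eq:kappa}) and $\alpha=\alpha_J\le\dots\le\alpha_1\le2\alpha$. \qed
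\end{proof}

We call the differences of consecutive sets in (\ref{eq:chain}) the \emph{cells} of the layer. On the first cell, $\psi_{j'}=g_{j'}(0)$ for all $j'$. On the cell between $\Delta_{j,n}$ and the next set,
\begin{equation}\label{eq:cell}
\psi_{j'}=g_{j'}(n)\quad(j'<j),\qquad\psi_{j'}=g_{j'}(n+1)\quad(j'\ge j).
\end{equation}
Inside the cube, each cell is defined by at most two inequalities that are linear in all the variables jointly.

\begin{lemma}\label{lem:int}
Let $R$ be a polynomial with rational coefficients in the variables of $\Omega$ and in the functions $\psi_j$ of all layers. Then $\int_\Omega R$ is a rational number, and it can be computed exactly.
\end{lemma}

\begin{proof}
We show that integrating out the last layer leaves a polynomial of the same type for the earlier layers. The lemma then follows by induction.

Integrating each output $w_j$ from $\varepsilon\psi_j$ to $1$ gives a polynomial in the remaining variables and the functions $\psi$. Next we integrate over $a$, one cell at a time. On a cell we substitute (\ref{eq:cell}), and subtract the integral of the resulting polynomial over the smaller set from its integral over the larger set. The integral over $\Delta_{j,n}$ of a monomial in $a$ of degree $m$ is $\kappa_j(n)^{m+J}$ times a rational constant that does not depend on $n$.

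The first cell therefore contributes a polynomial with rational coefficients. For fixed $j$, the cell between $\Delta_{j,n}$ and the next set contributes a polynomial of bounded degree. As functions of $n$, its coefficients are explicit rational combinations of sequences $n^s\rho^n$ with $\rho$ rational and $0<\rho<1$. Indeed, the coefficients of all the forms $g(n)$ and $\kappa(n)$ are of this shape, and every term contains a factor $\kappa$. Each sum $\sum_nn^s\rho^n$ is rational and can be computed. So the sum over all cells is a polynomial with computable rational coefficients, in which the $\psi_j$ of the last layer no longer occur. Finally we integrate the $z_j$ and $e_{jl}$ over $(0,1)$. \qed
\end{proof}

At a point of $\Omega$, the \emph{index} $n_i$ of layer $i$ is the least $n$ with $\alpha_3\ge\kappa_3(n)$. Thus $\psi_3=g_3(n_i)$ in that layer. We call $\n=(n_1,\dots,n_k)$ the index of the point.

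The next lemma says that layer $i$ multiplies each output of the previous layer by each $h_l(n_i)$, up to an error that we can bound. Put
\[W_t=w_{2t+1}/\varepsilon\quad(0\le t\le K+1),\qquad E=\sum_{j\ge2}(a_j+z_j)+\sum_{j,l}e_{jl},\]
and
\[\Phi_i=W_0+W_{K+1}-2W_1+3\sum_{t=0}^{K+1}(W_t-\psi_{2t+2})+(6K+16)ME .\]

\begin{lemma}\label{lem:gate}
At every point of $\Omega$, and for $1\le s\le K$,
\[\bigl|\,W_s-W_{s+1}-h_{l_s}(n_i)\,u_s\bigr|\le\Phi_i .\]
\end{lemma}

\begin{proof}
Write $n=n_i$. Put $v_t(m)=\sum_{s<t}h_{l_s}(m)u_s$ for $1\le t\le K+1$, and $v_0=-v_{K+1}$. Note that $v_1=0$ and $v_{K+1}(m)=\sum_lh_l(m)\xi_{3,l}$. The choice of the $\xi_{jl}$ gives
\begin{equation}\label{eq:close}
|g_j(m)-(g_3(m)-v_t(m))|\le ME\qquad(j\in\{2t+1,2t+2\},\ m\in\N).
\end{equation}
Indeed, the difference involves only the variables in $E$, each with a coefficient of modulus at most $M$. Let
\[\delta_t=\sup_m\bigl(g_3(m)-g_3(n)+v_t(n)-v_t(m)\bigr)\ge0 .\]
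Then $\delta_1=0$. We claim that $\delta_t\le\delta_{K+1}$ for $1\le t\le K+1$. Both $v_t$ and $v_{K+1}-v_t$ are non-increasing. So the terms of the supremum with $m\le n$ are at most $0$, and those with $m>n$ are at most the corresponding terms for $K+1$. This proves the claim.

Put $\sigma_t=W_t-\psi_{2t+1}>0$ and $\sigma=\sum_t\sigma_t$. By (\ref{eq:close}),
\[W_t=g_3(n)-v_t(n)+\delta_t+\sigma_t+\theta_t,\qquad|\theta_t|\le ME,\quad\theta_1=0,\]
and $|\psi_{2t+1}-\psi_{2t+2}|\le2ME$. Hence
\begin{align*}
W_0+W_{K+1}-2W_1&\ge\delta_{K+1}-2\sigma-2ME,\\
\textstyle\sum_t(W_t-\psi_{2t+2})&\ge\sigma-2(K+2)ME,
\end{align*}
and so $\Phi_i\ge\delta_{K+1}+\sigma+2ME$. On the other hand,
\[W_s-W_{s+1}-h_{l_s}(n)u_s=(\delta_s-\delta_{s+1})+(\sigma_s-\sigma_{s+1})+(\theta_s-\theta_{s+1}).\]
The three brackets have modulus at most $\delta_{K+1}$, $\sigma$ and $2ME$, respectively. \qed
\end{proof}

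\begin{lemma}\label{lem:exact}
For every $\n\in\N^k$ and $\eta>0$, there is a non-empty open subset of $\Omega$ on which the index is $\n$, $y>1/2$, and every $\Phi_i$ is less than $\eta$.
\end{lemma}

\begin{proof}
We choose a point of the closed cube, layer by layer. Take $y=1$. In layer $i$ set all variables in $E$ to $0$, and take $z_1=1$. By (\ref{eq:kappa}) we can choose $a_1$ with $\kappa_J(n_i)<a_1<\kappa_1(n_i-1)$, where $\kappa_1(-1)$ means $1$. Set $w_j=\varepsilon\psi_j$ for each output.

All $\alpha_j$ equal $a_1$, so $\psi_j=g_j(n_i)$ for all $j$ by Lemma \ref{lem:chain}. The bound (\ref{eq:close}) holds on the closed cube, and $E=0$. So $W_t=\psi_{2t+2}=g_3(n_i)-v_t(n_i)$, and thus $\Phi_i=0$.

Since the $\psi_j$ are continuous, small changes made layer by layer move this point into the open set $\Omega$. The strict inequalities $\kappa_3(n_i)<\alpha_3<\kappa_3(n_i-1)$ persist, and the $\Phi_i$ are continuous. So all points of $\Omega$ close enough to the chosen point have the required properties. \qed
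\end{proof}

\begin{lemma}\label{lem:theta}
One can compute a rational $C>0$ and a rational linear form $\Lambda$ in the variables of $\Omega$ such that the function
\[\Theta=\Lambda-3C\sum_{w_j\ {\rm a\ probe}}\psi_j,\]
where the sum runs over all layers, has the following property. For every $N\ge1$,
\[\int_{\Omega\cap\{\Theta<0\}}|\Theta|^N=\sum_{F(\n)=-1}I_\n\]
with numbers $I_\n$ as in Proposition \ref{prop:main}.
\end{lemma}

\begin{proof}
We claim that for all $m_1,\dots,m_i\in\{1,\dots,L\}$ there are a linear form $O$ in the outputs of layer $i$ and a constant $C'$ with
\[|O-y\,h_{m_1}(n_1)\cdots h_{m_i}(n_i)|\le C'(\Phi_1+\dots+\Phi_i)\quad\mbox{on }\Omega.\]
For $i=0$ take $O=y$. To pass from $i-1$ to $i$, replace each output $u$ in $O$ by $W_s-W_{s+1}$, where $(u_s,l_s)=(u,m_i)$. The bound follows from Lemma \ref{lem:gate} and $0<h_l\le1$.

By linearity we obtain a form $O_F$ and a constant $C>0$, both rational and computable, with $|O_F-yq^{|\n|}F(\n)|\le C\sum_i\Phi_i$. Put $\Theta=O_F+C\sum_i\Phi_i$. This function has the stated shape, and at a point of index $\n$ it satisfies
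\begin{equation}\label{eq:theta}
yq^{|\n|}F(\n)\le\Theta\le yq^{|\n|}F(\n)+2C\sum_i\Phi_i .
\end{equation}

Let $I_\n$ be the integral of $|\Theta|^N$ over the set of points of index $\n$ at which $\Theta<0$. If $F(\n)\ge0$, this set is empty by (\ref{eq:theta}). If $F(\n)=-1$, the lower bound in (\ref{eq:theta}) gives $I_\n\le q^{|\n|}\le2^{-|\n|}$, and the upper bound together with Lemma \ref{lem:exact} gives $I_\n>0$.

It remains to bound the denominator. In each layer, the points with a given index form a union of at most $J$ cells. Choose one such cell in every layer. All the $\psi_j$, and hence $\Theta$, are then linear. So the domain of $I_\n$ is a disjoint union of a bounded number of polytopes, each defined by a bounded number of linear inequalities. The coefficients of these inequalities and of $\Theta$ are rational, of bit size $O(|\n|+1)$. The dimension is fixed, so by Cramer's rule the same is true of the vertices. Triangulating the polytopes without new vertices and integrating shows that $I_\n$ is rational, of bit size $O(|\n|+1)$. \qed
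\end{proof}

\noindent{\bf The set $\Gamma$.}
We now include the probes and four more variables $r_1,r_2,y_1,y_2$. Let $r$ be either $r_1$ or $r_1+r_2$. Let $N$ be the total number of probes plus the number of terms in $r$, so that the parity of $N$ is at our disposal. For rationals $\tau,\zeta>0$, let $\Gamma$ be the subset of the open unit cube defined by
\begin{gather}
w_j-\varepsilon_jg_j(n)>0\qquad\mbox{for all layers $i\ge1$, all $j$ and all }n\in\N,\label{eq:fam}\\
\lambda_1:=r+\sum_{w_j\ {\rm a\ probe}}w_j-\tau\Lambda>0,\qquad\lambda_2:=y_1-\zeta y_2>0 .\label{eq:two}
\end{gather}
Here $\varepsilon_j=\varepsilon$ for an output and $\varepsilon_j=3C\tau$ for a probe.

\begin{lemma}\label{lem:vol}
One can compute $\tau$, $\zeta$ and a rational $c$ of sign $(-1)^N$ such that $\vol\Gamma$ equals the right side of {\rm(\ref{eq:main})}.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:int},
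\[\nu=\int_\Omega\Bigl(\prod_{w_j\ {\rm a\ probe}}(1-3C\tau\psi_j)-\frac{(\tau\Theta)^N}{N!}\Bigr)\]
is a polynomial in $\tau$ with computable rational coefficients. Its value at $\tau=0$ is $\vol\Omega>p$. Choose $\tau$ so small that $\nu>p$, and that $3C\tau\psi_j\le1/2$ and $\tau|\Theta|\le1/2$ on the cube. The part of the unit square where $\lambda_2>0$ has area $1-\zeta/2$ for $\zeta\le1$ and $1/(2\zeta)$ for $\zeta\ge1$. Choose the rational $\zeta$ that makes this area $p/\nu$.

Fix a point of $\Omega$. For each probe put $w_j'=w_j-3C\tau\psi_j$. The $w_j'$ and the terms of $r$ range over an $N$-dimensional box with a vertex at the origin and with sides at least $1/2$. The inequality $\lambda_1>0$ reads $r+\sum w_j'>\tau\Theta$. It removes from the box a simplex of volume $\max(\tau\Theta,0)^N/N!$. Therefore
\[\vol\Gamma=\frac p\nu\Bigl(\nu+\frac{(-\tau)^N}{N!}\int_{\Omega\cap\{\Theta<0\}}|\Theta|^N\Bigr).\]
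Take $c=p(-\tau)^N/(\nu N!)$ and apply Lemma \ref{lem:theta}. \qed
\end{proof}

It remains to obtain $\Gamma$ from a loop. Consider the column vector
\[\varphi(n)=(1,\,2^{-n},\,16^{-n},\,h_1(n),\dots,h_L(n))^T .\]
It satisfies $\varphi(n+1)=U\varphi(n)$, where $U={\rm diag}(1,\frac12,\frac1{16})\oplus H$. The inequality (\ref{eq:fam}) is $\varphi(n)^T\beta>0$ for the \emph{block} of linear forms
\[\beta=(w_j,\ -\varepsilon_jM\alpha_j,\ \varepsilon_jZ_j,\ \varepsilon_jY_{j1},\dots,\varepsilon_jY_{jL})^T .\]
The entries of all these blocks, together with $y$, are a basis of the space of linear forms in the variables of the layers. Their number is the dimension of this space, so it is enough to recover the variables from them. The $w_j$ occur directly. The $Y_{jl}$ give the $X_{jl}$, and hence the $e_{jl}$. Differences of consecutive $Z_j$ and $\alpha_j$ give $z_j$ and $a_j$ for $j\ge2$. Then $Z_1$ and $\alpha_J$ give $z_1$ and $a_1$.

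In the next two lemmas, $\Sigma$ denotes the sum of all variables of $\Gamma$.

\begin{lemma}\label{lem:a}
One can compute a loop $P$ of kind {\rm(a)} with $\mu(P)=\vol\Gamma$.
\end{lemma}

\begin{proof}
We first turn each form $\lambda$ in (\ref{eq:two}) into a block. Take new variables $s_2,\dots,s_{L+3}$ for it, and an integer $C_1$ greater than twice the modulus of every coefficient of $\lambda$. Let the block $\beta$ have $t$-th entry $-(s_t+C_1\Sigma)$ for $t\ge2$, and first entry $\lambda+\sum_{t\ge2}(s_t+C_1\Sigma)$. Then
\[\varphi(n)^T\beta=\lambda+\sum_{t\ge2}(1-\varphi_t(n))(s_t+C_1\Sigma).\]
For $n=0$ this is $\lambda$. For $n\ge1$ it is positive on the open cube, because $\varphi_t(n)\le1/2$ for $t\ge2$.

Let $\beta^1,\dots,\beta^m$ be all the blocks, including these two. In the open cube, the inequalities $\varphi(n)^T\beta^j>0$ for all $j$ and $n$ define the product of $\Gamma$ and an open unit cube. The entries of the blocks are still linearly independent. This is because each $s_t$ is new, and $\lambda_1$ and $\lambda_2$ contain $r_1$ and $y_1$, respectively, which occur in no layer. Complete these entries to a rational basis by a tuple $\beta'$ of forms. In these coordinates, let $P$ be
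\[{\rm while}\ \bigl(\varphi(0)^T\beta^1>0\bigr)\ \bigl\{(\beta^1,\dots,\beta^m,\beta'):=(\beta^2,\dots,\beta^m,U^T\beta^1,\beta')\bigr\}.\]
After $mn+j-1$ steps the guard reads $\varphi(0)^T(U^T)^n\beta^j=\varphi(n)^T\beta^j>0$. Written in the original variables, $P$ therefore has $\mu(P)=\vol\Gamma$. Clearing denominators makes it a loop of kind (a). \qed
\end{proof}

\begin{lemma}\label{lem:b}
One can compute a loop $P$ of kind {\rm(b)} with $\NT(P)=\Gamma$.
\end{lemma}

\begin{proof}
We define a linear update $A_0$ by its effect on a basis of forms. Each block of layer $i$ is updated by $\beta:=\eta U^T\beta$, where $\eta=q^{k-i}$. Further $y:=q^ky$, the variables $r_2,y_2$ are unchanged, and $r_1,y_1$ are both set to $C_2\Sigma$. We take the integer $C_2>0$ so large that the forms $\lambda_1\circ A_0$ and $\lambda_2\circ A_0$ have positive coefficients. The eigenvalues of $A_0$ are those of the matrices $\eta U$, together with $q^k$, $1$, $0$ and $2C_2$. They are non-negative and rational.

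The outputs of layer $i-1$ are multiplied by $\eta q$. So the update in layer $i$ is
\begin{gather*}
w_j:=\eta w_j,\qquad a_j:=\tfrac\eta2a_j,\qquad z_j:=\tfrac\eta{16}z_j\quad(j\ge2),\\
z_1:=\tfrac\eta{16}z_1+\tfrac\eta2\sum_{j,l}\Bigl(\tfrac1{16}-\sum_{l'}H_{ll'}\Bigr)X_{jl},\\
e_{jl}:=\eta\Bigl(qe_{jl}+(H_{ll}-q)X_{jl}+\sum_{l'\neq l}H_{l'l}X_{jl'}\Bigr).
\end{gather*}
By the properties of $H$, the matrix $A_0$ is non-negative and has no zero row. Divide it by an integer that exceeds all its row sums, and call the result $A$. Then $A$ maps the open unit cube into itself.

Let $P$ have the update $\x:=A\x$. Let its guard consist of the inequalities of the open cube, the inequalities (\ref{eq:fam}) for $n=0$, and (\ref{eq:two}). Take an input in the open cube. After $n$ steps, the second group is equivalent to (\ref{eq:fam}) for that $n$. The first and third groups hold automatically for $n\ge1$. Hence $\NT(P)=\Gamma$. \qed
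\end{proof}

Lemmas \ref{lem:vol}--\ref{lem:b} prove Proposition \ref{prop:main}, since the numbers $L$, $K$ and $J$ depend only on $k$, $D$ and the layer. We can now prove Theorem \ref{th:main}.

\begin{proof}
Let $G$ be as in Proposition \ref{prop:mat}. By the recursion theorem we can compute, from the index of $S$, an index $e$ such that $S_e$ is enumerated by the following procedure, which refers to $e$ itself. Start with $b_0=0$. At stage $j=1,2,\dots$, do the following.
\begin{enumerate}
\item Wait until $j$ distinct elements of $S$ have appeared.
\item Put $t_j=jb_{j-1}+1$ into $S_e$.
\item Search for the zero $\n^j$ of $G_e$ with first coordinate $t_j$, and set $b_j=b_{j-1}+|\n^j|$.
\end{enumerate}
The search succeeds because $t_j\in S_e$. The $t_j$ are strictly increasing. By Proposition \ref{prop:mat}, the $\n^j$ are all the zeros of $G_e$. There are as many of them as there are elements of $S$.

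Apply Proposition \ref{prop:main} to $F=G_e^2-1$. The parameters $k$ and $D$ can be taken independent of $e$, so the number of variables is bounded by a constant $d$. We obtain
\[\mu(P)=p+c\,\omega,\qquad\omega=\sum_jI_{\n^j},\]
with $c\neq0$ rational and of the prescribed sign. If $S$ is empty, then $\omega=0$. If $S$ is finite and non-empty, then $\omega$ is a positive rational number.

Suppose that $S$ is infinite. We may assume $C_0\ge2$. Since every $|\n^i|\ge1$, the sum $\omega_j$ of the first $j$ terms can be written with a denominator $Q_j$ such that $2\le Q_j\le C_0^{2b_j}$. The numbers $|\n^i|$ are strictly increasing and $|\n^{j+1}|>(j+1)b_j$. Hence
\[0<\omega-\omega_j\le2^{-(j+1)b_j}\le Q_j^{-(j+1)/(2\log_2C_0)} .\]
So $\omega$ is a positive Liouville number, and $\mu(P)$ is a Liouville number too. \qed
\end{proof}

\section{Conclusion}\label{sec:con}

We have studied the volume of the non-termination set of a simple linear loop in the unit cube. It can be approximated to any precision. With enough variables, no algorithm compares it with a fixed rational in $(0,1)$ or decides whether it is algebraic, even for one homogeneous inequality. So no effective description of \NT\ for general loops can support exact comparison of volumes, as the two-variable description of \cite{DX} does.

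We have not tried to reduce the number of variables, which is very large. The proof uses non-trivial Jordan blocks and the uniform distribution. It leaves open the case of diagonalizable updates and the case of Gaussian inputs.

\begin{thebibliography}{99}

\bibitem{ABGV} S. Akshay, H. Bazille, B. Genest and M. Vahanwala: On robustness for the Skolem and Positivity problems. {\it STACS}, 2022.

\bibitem{BHHKP} P. Bell, V. Halava, T. Harju, J. Karhum\"aki and I. Potapov: Matrix equations and Hilbert's tenth problem. {\it International Journal of Algebra and Computation}, {\bf 18}, 2008.

\bibitem{survey} A. M. Ben-Amram, S. Genaim, J. Ouaknine and J. Worrell: Termination analysis of linear-constraint programs. arXiv:2509.06752, 2025.

\bibitem{Bra} M. Braverman: Termination of integer linear programs. {\it CAV}, 372--385, 2006.

\bibitem{DX} L. Dai and B. Xia: Non-termination sets of simple linear loops. arXiv:1206.0232, 2012.

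\bibitem{HJ} K. He and W. Jian: Effective noncancellation and Positivity for simple linear recurrences. arXiv:2612.20630, 2026.

\bibitem{HOW} M. Hosseini, J. Ouaknine and J. Worrell: Termination of linear loops over the integers. {\it ICALP}, 2019.

\bibitem{JM} J. P. Jones and Yu. V. Matiyasevich: Register machine proof of the theorem on exponential Diophantine representation of enumerable sets. {\it Journal of Symbolic Logic}, {\bf 49}: 818--829, 1984.

\bibitem{KK} B. L. Kaminski and J.-P. Katoen: On the hardness of almost-sure termination. {\it MFCS}, 2015.

\bibitem{KKOW} T. Karimov, E. Kelmendi, J. Ouaknine and J. Worrell: Multiple reachability in linear dynamical systems. arXiv:2403.06515, 2024.

\bibitem{Kel} E. Kelmendi: Computing the density of the positivity set for linear recurrence sequences. {\it LICS}, 2022.

\bibitem{Mat} Yu. V. Matiyasevich: Existence of noneffectivizable estimates in the theory of exponential Diophantine equations. {\it Journal of Soviet Mathematics}, {\bf 8}: 299--311, 1977. Russian original, 1974.

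\bibitem{OW1} J. Ouaknine and J. Worrell: Positivity problems for low-order linear recurrence sequences. {\it SODA}, 2014.

\bibitem{OW2} J. Ouaknine and J. Worrell: Ultimate Positivity is decidable for simple linear recurrence sequences. {\it ICALP}, 2014.

\bibitem{PR} A. Podelski and A. Rybalchenko: A complete method for the synthesis of linear ranking functions. {\it VMCAI}, 2004.

\bibitem{RMM} R. Rebiha, N. Matringe and A. V. Moura: Generating asymptotically non-terminating initial values for linear programs. arXiv:1407.4556, 2014.

\bibitem{Rog} H. Rogers: {\it Theory of Recursive Functions and Effective Computability}. McGraw-Hill, 1967.

\bibitem{Tiw} A. Tiwari: Termination of linear programs. {\it CAV}, 70--82, 2004.

\bibitem{XZ} B. Xia and Z. Zhang: Termination of linear programs with nonlinear constraints. {\it Journal of Symbolic Computation}, {\bf 45}: 1234--1249, 2010.

\end{thebibliography}
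\end{document}
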